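\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand\K{{\mathbf K}}
\newcommand\E{{\mathbf E}}
\newcommand\Ent{\mathcal{H}}
\newcommand\Var{\operatorname{Var}}
\newcommand\N{\mathbb{N}}
\newcommand\BT{\Sigma}
\newcommand\IS{\BT^\infty}
\newcommand\floor[1]{{\lfloor#1\rfloor}}
\newcommand\ceil[1]{{\lceil#1\rceil}}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\eqa}{=^{+}}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\begin{document}

\title{On the Excess Kolmogorov Complexity of Consistent Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a computable model $p$ with conditionally independent labels of conditional entropy $H$, Epstein bounded the expected prefix complexity of the simplest consistent classifier by $H+\K(p)+O(\log H)$. We study the last term for $n$ i.i.d.\ points, conditioned on no noisy point repeating, where this event has probability at least $1/2$. For $1\le H\le n/4$, its optimal form is $\frac12\log H+\frac12\log\min\{H,\log(n/H)\}$, up to an additive constant. For each such model, when $p$ is given, the excess over $H$ equals the min-entropy of the rounded label log-likelihood of $n$ independent draws, up to constant factors and an additive constant.
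\end{abstract}

\section{Introduction}
This paper determines how far the bound of Epstein \cite{Eps22} on the complexity of binary classifiers can be improved. In his setting, a model $p$ produces a list $\mathcal X$ of natural numbers and a list $\mathcal Y$ of binary labels, with $p(y|x)=\prod_jp(y_j|x_j)$. Write $\Gamma$ for the least prefix complexity of a classifier $f:\N\to\{0,1\}$ that fits the sample, and $H=\Ent(\mathcal Y|\mathcal X)$. For computable $p$, Epstein proved
\[
H\le \E[\Gamma]<H+\K(p)+O(\log H).
\]
His examples meet the upper bound only to logarithmic precision, so they leave open whether the last term is needed.

One might expect that it is not. A decoder that knows $p$ and the whole list $\mathcal X$ needs only $H+O(1)$ bits to recover the labels. A classifier, however, sees one point at a time. We show that this has a cost, even for i.i.d.\ points. We find the worst-case cost up to an additive constant, and the cost in each i.i.d.\ model up to a constant factor.

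A point is \emph{noisy} if both of its labels are possible. A repeated noisy point can receive contradictory labels. Therefore an \emph{i.i.d.\ model of size $n$} will mean $n$ independent draws from one distribution, conditioned on no noisy point repeating, where this event must have probability at least $1/2$. Let $Z$ be the surprisal $-\log p(\beta|a)$ of one random point $a$ with its label $\beta$. For independent copies $Z_1,\dots,Z_n$ of $Z$, and for integers $b\ge1$ with $n\ge4b$, put
\[
\Lambda=-\log\sup_v\Pr[v\le Z_1+\dots+Z_n\le v+1],\qquad
\Phi(n,b)=\tfrac12\log b+\tfrac12\log\min\{b,\log(n/b)\}.
\]
Let $\Gamma_p$ be the version of $\Gamma$ in which a program for $p$ is given for free. The symbols $\lea$ and $\eqa$ hide additive constants.\medskip

\noindent\textbf{Theorem.} \textit{All models below are computable.}
\begin{enumerate}
\item \textit{Let $b\ge1$ and $n\ge4b$. Every i.i.d.\ model of size $n$ with $H\le b+1$ satisfies
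\[
\E[\Gamma]\lea H+\K(p)+\Phi(n,b).
\]
Whenever $\K(n,b)\le c\le\sqrt n$, one of them has $H\eqa b$, $\K(p)\eqa c$, and $\E[\Gamma]\eqa b+c+\Phi(n,b)$.}
\item \textit{For all $b\ge1$ and $c\ge\K(b)$, some i.i.d.\ model has $H\eqa b$, $\K(p)\eqa c$, and $\E[\Gamma]\eqa b+c+\log b$. No model with these parameters, i.i.d.\ or not, has a larger value.}
\item \textit{Every i.i.d.\ model satisfies $\Lambda/16-O(1)\le\E[\Gamma_p]-H\le O(\Lambda+1)$.}
\item \textit{For i.i.d.\ models in which the law of $Z$ is fixed as $n$ grows, $\E[\Gamma_p]=H+\frac12\log n+O(1)$, with a constant depending on that law. The only exceptions are when all labels are deterministic or all are fair coins, and then $\E[\Gamma_p]\eqa H$.}
\end{enumerate}

Part 2 sharpens Theorem 4 of \cite{Eps22} from precision $O(\log bc)$ to $O(1)$. By part 3, the logarithmic term can be dropped for a family of i.i.d.\ models, with $p$ given, exactly when $\Lambda$ is bounded on the family.

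\section{Related Work}
\label{sec:rw}
Manoj and Srebro \cite{MS23} study the shortest program that fits noisy data. For any $n$ distinct points of $d$ bits, $k$ of them labeled 1, they give a program of length $nh_2(k/n)+3\log n+\log d+O(1)$, where $h_2$ is the binary entropy. Their lower bound concerns the term $\log d$.

Describing a consistent classifier is a one-shot lossy compression problem. Its optimum is a chromatic entropy in the sense of \cite{AO96}, and it is an instance of minimum entropy set cover \cite{HK05,CFJ08}. Li and El Gamal \cite{LE18} show that one-shot codes exceed the rate-distortion function by at most its logarithm plus a constant. Our Theorem \ref{thr:general} is a standard bound of this kind, and we do not claim it as new. Braverman and Garg \cite{BG14} show that the corresponding logarithm can be necessary in channel simulation. Flamich, Hill, Alajaji, and Linder \cite{FHAL26} characterize general one-shot rates to within a constant through a quantity called functional information. Our task is to evaluate the optimum explicitly for labeled samples.

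Terms of the form $\frac12\log n$ are familiar from lossy coding of a fixed memoryless source \cite{ZYW97} and from simulation of a fixed nonsingular channel \cite{SW24,FSW25}. Fan \cite{Fan26} uses anticoncentration bounds to study exact redundancy over finite alphabets. Part 4 above is the analogue of such results for classifiers. Parts 1 to 3 need estimates that are uniform over all noise distributions, including those that depend on $n$ and those for which a normal approximation fails. To our knowledge these parts are new.

We use Esseen's Fourier bound on concentration \cite{Ess66}. We also use an inequality of Regev and Stephens-Davidowitz \cite{RS17}, which Price \cite{Pri16} transferred to random walks on finite abelian groups. Removing a few exceptional terms from a concentrated sum, as in Lemma \ref{lmm:structure}, is an idea from the work of Arak \cite{AZ88} and from inverse Littlewood--Offord theory \cite{TV09}.

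\subsection*{Algorithmic Information Theory}
The upper bound in \cite{Eps22} comes from averaging a bound for individual samples, which involves their mutual information with the halting sequence. Such bounds go back to \cite{EL11}, and a version for binary predicates appears in \cite{Eps21}. They carry logarithmic errors, so we work with averages from the start. The facts about prefix complexity that we need are in \cite{LV08}.

\section{Conventions}
\label{sec:conv}
Let $\N=\{1,2,\dots\}$ and $\BT=\{0,1\}$. Logarithms are binary and $\Ent$ is Shannon entropy. The indicator of a statement $A$ is $[A]$, and $\|u\|$ is the distance from $u$ to the nearest integer. The relations $\lea$, $\gea$, $\eqa$ hold up to an additive constant. Unless stated otherwise, constants depend only on the universal prefix machine $U$.

A classifier is a sequence $f\in\IS$. Its complexity $\K(f)$ is the length of the shortest program that $U$ reads, with no further input, while printing $f$. These programs form a prefix-free set, so $\sum_f2^{-\K(f)}\le1$. The set of classifiers consistent with a sample $(x,y)$ is $C_{x,y}$, and $\Gamma(x,y)=\min_{f\in C_{x,y}}\K(f)$.

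A \emph{model} is a distribution $p(x,y)=p(x)\prod_jp(y_j|x_j)$ with $H<\infty$, in which no list of positive probability repeats a noisy point. Without the last condition, $\E[\Gamma]$ would be infinite. For computable $p$, $\K(p)$ is the least complexity of an algorithm that approximates $p$ to any requested precision. We set $\Gamma_p(x,y)=\min_{f\in C_{x,y}}\K(f|p)$, where the condition is such an algorithm of least complexity.

Put $z(a,\beta)=-\log p(\beta|a)$ if $p(\beta|a)>0$, and $z(a,\beta)=0$ otherwise. The \emph{surprisal} of a sample is $\iota=\sum_jz(x_j,y_j)$. Functions of the sample are distributed according to $p$ unless a subscript says otherwise. Thus $\E[\iota]=H$.

\begin{dff}[I.i.d.\ model]
Let $\mu$ be a distribution on $\N$, and let $P$ be the law of $n$ independent labeled points, each with distribution $\mu(a)p(\beta|a)$. Suppose that with $P$-probability at least $1/2$ no noisy point repeats. Then $P$ conditioned on this event is an i.i.d.\ model $p$ of size $n$. In particular, $p\le2P$.
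\end{dff}

\begin{dff}[Redundancy]
A selector $F$ assigns a consistent classifier to each sample of positive probability. It need not be computable. The redundancy of a model is $R=\inf_F\Ent(F)-H$.
\end{dff}

We have $R\ge0$, since $\mathcal X$ and $F$ determine $\mathcal Y$. We use two standard entropy bounds. A positive integer variable $T$ has $\Ent(T)\le\log(e\E[T])$, and any integer variable has $\Ent(T)\lea\frac12\log(1+\Var T)$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For a real random variable $V$ with independent copy $V'$, write
\[
\widehat V(\theta)=\E[e^{i\theta V}],\qquad
\psi_V(\theta)=1-|\widehat V(\theta)|^2=\E[1-\cos\theta(V-V')]\in[0,1].
\]
Since $\E[e^{-(V-v)^2/2}]=\int e^{-i\theta v}\widehat V(\theta)\,d\gamma(\theta)$, every interval $J$ of length one satisfies Esseen's bound
\begin{equation}
\label{eq:esseen}
\Pr[V\in J]\le2\int|\widehat V|\,d\gamma .
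\end{equation}
For an i.i.d.\ model, $Z=z(a,\beta)$ with $(a,\beta)$ drawn from $\mu(a)p(\beta|a)$. We define
\[
L=-\log\int e^{-n\psi_Z/8}\,d\gamma,\qquad
d\nu=2^Le^{-n\psi_Z/8}\,d\gamma,\qquad
\delta=\int\psi_Z\,d\nu .
\]
The relative entropy of the probability measure $\nu$ with respect to $\gamma$ is $L\ln2-n\delta/8$ nats. It is nonnegative, so
\begin{equation}
\label{eq:delta}
n\delta\le8L .
\end{equation}

\section{Results}

The first lemma reduces our problem to estimating $R$. Its proof is the greedy analysis of minimum entropy set cover \cite{HK05,CFJ08}, made effective.

\begin{lmm}
\label{lmm:greedy}
For every computable model,
\[
\E[\Gamma_p]\eqa H+R\qquad\text{and}\qquad H+R\le\E[\Gamma]\lea H+R+\K(p).
\]
\end{lmm}
\begin{proof}
Choosing a simplest consistent classifier defines a selector, so Kraft's inequality gives both lower bounds. Since $\Gamma\lea\Gamma_p+\K(p)$, it remains to bound $\E[\Gamma_p]$ from above.

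Suppose $f_1,\dots,f_{i-1}$ have been chosen, and call a sample covered if one of them fits it. Let $g_i(f)$ be the probability of the uncovered samples that $f$ fits. From $p$ we can find a finite set of samples with probability as close to 1 as we like. So $g_i^*=\sup_{f\in\IS}g_i(f)$ is computable, and it is approached by sequences that are eventually zero. If $g_i^*>0$, a search finds such a sequence $f_i$ with $g_i:=g_i(f_i)>g_i^*/2$. Otherwise the list ends. Since $\sum_ig_i\le1$, every sample of positive probability is eventually covered, and the coding theorem gives $\K(f_i|p)\lea-\log g_i$.

Let $F$ be any selector, and let $A$ be the set of samples on which it takes one given value. Let $u_i$ be the probability of the part of $A$ that is uncovered before step $i$. Then $u_i\le g_i^*\le2g_i$, so
\[
\sum_i(u_i-u_{i+1})\log\frac1{g_i}\le\int_0^{p(A)}\log\frac2u\,du=p(A)\log\frac{2e}{p(A)} .
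\]
Summing over $A$ gives $\E[\Gamma_p]\lea\Ent(F)$.
\end{proof}

Our upper bounds on $R$ use random codebooks, chosen according to some side information $W$.

\begin{lmm}
\label{lmm:codebook}
Let $W$ be a function of the sample. Suppose each value $w$ has a number $s_w$ and a probability measure $S_w$ on $\IS$ such that $S_W(C_{x,y})\ge2^{-s_W}$ on the support of $p$. Then $H+R\lea\Ent(W)+\E[s_W]$.
\end{lmm}
\begin{proof}
For each $w$, draw an infinite list of classifiers independently from $S_w$. Let $T$ be the position of the first consistent one in the list for $W$. Averaged over the list, $\E[T\mid W=w]\le2^{s_w}$. Fix, for each $w$, a list that satisfies this inequality. Then $\Ent(T|W)\le\E[s_W]+\log e$, and the selected classifier is a function of $(W,T)$.
\end{proof}

\begin{thr}
\label{thr:general}
Every model has $R\lea\Ent(\ceil\iota)$. Hence $R\lea\log(1+H)$ and $R\lea\frac12\log(1+\Var\iota)$.
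\end{thr}
\begin{proof}
As in \cite{Eps22}, let $S$ label each point $a$ independently according to $p(\cdot|a)$. Then $S(C_{x,y})=2^{-\iota}$ on the support of $p$. Apply Lemma \ref{lmm:codebook} with $W=\ceil\iota$, $s_w=w$, and $S_w=S$, and then the two standard entropy bounds.
\end{proof}

From here on, $p$ is an i.i.d.\ model of size $n$. We aim to replace the Shannon entropy in Theorem \ref{thr:general} by $O(L+1)$, which can be much smaller. Put
\[
\phi(s)=\int\cos(\theta s)\,d\nu(\theta),\qquad q(s)=-\log\phi(s).
\]
To see that $q$ is well defined, add a standard Gaussian to a Poisson$(n/8)$ number of copies of $Z-Z'$, all independent. The result has characteristic function $e^{-\theta^2/2-n\psi_Z(\theta)/8}$. By Fourier inversion, its density is
\begin{equation}
\label{eq:density}
h(s)=2^{-L}\phi(s)/\sqrt{2\pi}.
\end{equation}
Since $h$ is a mixture of Gaussian densities of variance one, $0<\phi\le1$.

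The next lemma is the inequality of \cite{RS17,Pri16} in the form that we need. We prove it with Ginibre's change of variables \cite{Gin70}.

\begin{lmm}
\label{lmm:parallelogram}
For all real $s$ and $t$, $q(s+t)+q(s-t)\le2q(s)+2q(t)$. Hence independent symmetric random variables $D_1,\dots,D_n$ satisfy $\E[q(\sum_jD_j)]\le\sum_j\E[q(D_j)]$.
\end{lmm}
\begin{proof}
Let $\Delta=Z-Z'$. In $\phi(s)\phi(t)=\iint e^{i(\theta s+\theta't)}\,d\nu(\theta)\,d\nu(\theta')$, substitute $\theta=u+v$ and $\theta'=u-v$. The resulting density is even in $u$ and in $v$. Hence $\phi(s)\phi(t)=B(s+t,s-t)$, where for some $c_0>0$
\[
B(\alpha,\alpha')=c_0\iint\cos(u\alpha)\cos(v\alpha')\,e^{-u^2-v^2}
\exp\Big(\frac n4\E[\cos(u\Delta)\cos(v\Delta)]\Big)\,du\,dv .
\]
Expand the last exponential, using independent copies $\Delta_1,\Delta_2,\dots$ of $\Delta$. This gives
\[
B(\alpha,\alpha')=c_0\sum_{k\ge0}\frac{(n/4)^k}{k!}\E[I_k(\alpha)I_k(\alpha')],\qquad
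I_k(\alpha)=\int e^{-u^2}\cos(u\alpha)\prod_{l=1}^k\cos(u\Delta_l)\,du .
\]
By Cauchy--Schwarz, $B(\alpha,\alpha')^2\le B(\alpha,\alpha)B(\alpha',\alpha')$. Also $B(\alpha,\alpha)=\phi(\alpha)\phi(0)=\phi(\alpha)$. Therefore $\phi(s)^2\phi(t)^2\le\phi(s+t)\phi(s-t)$, which is the first claim. The second follows by induction, averaging over the sign of the last term.
\end{proof}

It follows that the surprisal has small Shannon entropy once a few of its terms are replaced.

\begin{lmm}
\label{lmm:structure}
There are a set $G\subseteq\mathbb R$ with $\Pr[Z\notin G]\le8\delta$ and a number $s_0\in G$ with the following property. Let $\tilde\iota$ be obtained from $\iota=\sum_jz(x_j,y_j)$ by replacing each term outside $G$ with $s_0$. Then $\Ent(\floor{\tilde\iota})\lea L+16n\delta$.
\end{lmm}
\begin{proof}
Let $g(s)=1-\phi(s)=2\int\sin^2(\theta s/2)\,d\nu$. Since $|\sin(u-v)|\le|\sin u|+|\sin v|$, we have $g(s-t)\le2g(s)+2g(t)$. Since $\E[g(Z-Z')]=\delta$, some $s_0$ has $\E[g(Z-s_0)]\le\delta$. Put $G=\{s:g(s-s_0)\le1/8\}$. Markov's inequality gives $\Pr[Z\notin G]\le8\delta$.

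Let $\tilde Z$ equal $Z$ when $Z\in G$, and $s_0$ otherwise. Let $\tilde Z'$ be an independent copy. Then $g(\tilde Z-\tilde Z')$ is at most $1/2$ and has mean at most $4\delta$. Wherever $g\le1/2$ we have $q\le2g$, so $\E[q(\tilde Z-\tilde Z')]\le8\delta$.

Let $\tilde\iota'$ be computed from a second, independent sample with law $P$, and put $D=\tilde\iota-\tilde\iota'$. If the first sample also had law $P$, Lemma \ref{lmm:parallelogram} would bound the mean of $q(D)$ by $8n\delta$. As $p\le2P$ and $q\ge0$, we get $\E[q(D)]\le16n\delta$.

Define a distribution on the integers by $Q(k)=\frac13\int_{k-1}^{k+2}h$. A mixture of Gaussians of variance one satisfies $h(s+u)+h(s-u)\ge2e^{-u^2/2}h(s)$. Integrating over $0\le u\le1$ gives $Q(\floor s)\ge h(s)/3$. By \eqref{eq:density},
\[
\Ent(\floor D)\le\E[-\log Q(\floor D)]\lea L+\E[q(D)]\le L+16n\delta .
\]
Given $\tilde\iota'$ and $\floor D$, at most two values of $\floor{\tilde\iota}$ are possible. So $\Ent(\floor{\tilde\iota})=\Ent(\floor{\tilde\iota}\mid\tilde\iota')\le\Ent(\floor D)+1$.
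\end{proof}

The replaced terms still have to be paid for. For each one we name a small set that contains its point. This costs about as much as the surprisal of that point, and afterwards the label can be fitted with a fair coin.

\begin{thr}
\label{thr:upper}
Every i.i.d.\ model has $R\le L+O(n\delta+1)=O(L+1)$.
\end{thr}
\begin{proof}
Take $G$, $s_0$, and $\tilde\iota$ from Lemma \ref{lmm:structure}, and let $\epsilon=\Pr[Z\notin G]\le8\delta$. Call $(a,\beta)$ \emph{exceptional of level $s$} if $p(\beta|a)>0$, $z(a,\beta)\notin G$, and $\ceil{z(a,\beta)}=s$. Let $A_s$ be the set of points that have an exceptional label of level $s$. Such a label has probability at least $2^{-s}$, so $\sum_{s\ge0}2^{-s}\mu(A_s)\le\epsilon$.

Divide $A_s$ into \emph{cells of level $s$} as follows. Each point of mass at least $1/n$ is a cell. The other points are taken in order, and a cell is closed as soon as its mass reaches $1/n$. Any points left over form one more cell. There are at most $n\mu(A_s)+1$ cells of level $s$, and each is a single point or has mass at most $2/n$. Cells of different levels are regarded as distinct. Give each cell of level $s$ the weight $2^{-s}$. The total weight is at most $n\epsilon+2$.

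Each exceptional entry of the sample lies in one cell of its level. Let $\mathcal C$ be the set of these cells. Let $N$ be the number of exceptional entries, and let $M$ be the number of distinct sample points in $\bigcup\mathcal C$. Then $\E_P[N]=n\epsilon$. Given an exceptional entry, each other draw under $P$ is a different point of its cell with probability at most $2/n$. Hence $\E_P[M]\le3n\epsilon$. As $p\le2P$, the means and entropies of $N$ and $M$ under $p$ are all $O(n\delta+1)$.

Write $\iota=\iota_0+\iota_1$, where $\iota_1$ is the sum over the exceptional entries. Consider the distribution on finite sets of cells that is proportional to the product of their weights. Its normalizing constant is $\prod(1+\text{weight})\le e^{n\epsilon+2}$. Coding $\mathcal C$ with this distribution gives
\begin{equation}
\label{eq:cells}
\Ent(\mathcal C)\le\E[\iota_1+N]+(n\epsilon+2)\log e\le\E[\iota_1]+O(n\delta+1).
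\end{equation}

Let $W=(\mathcal C,N,M,\floor{\tilde\iota})$. Let $S_W$ label all points independently, by a fair coin on $\bigcup\mathcal C$ and by $p(\cdot|a)$ elsewhere. All exceptional entries lie in $\bigcup\mathcal C$, so $S_W(C_{x,y})\ge2^{-\iota_0-M}$. Since $\iota_0=\tilde\iota-Ns_0$, the number $s_W=\floor{\tilde\iota}+1-Ns_0+M$ lies between $\iota_0+M$ and $\iota_0+M+1$. Lemmas \ref{lmm:codebook} and \ref{lmm:structure} and inequality \eqref{eq:cells} now give
\begin{align*}
H+R&\lea\Ent(\mathcal C)+\Ent(N)+\Ent(M)+\Ent(\floor{\tilde\iota})+\E[\iota_0+M]\\
&\le\E[\iota_0+\iota_1]+L+O(n\delta+1).
\end{align*}
The theorem follows from $\E[\iota]=H$ and \eqref{eq:delta}.
\end{proof}

We turn to the lower bound. It does not suffice to know that $\iota$ is spread out. A classifier $f$ can be tailored to the sample, and the surprisal $z(a,f(a))$ of its own labels may have a very different law from $Z$. We therefore need an anticoncentration bound that is read off from the observed values and is valid for every law. For $m=\floor{n/2}$ and $v\in\mathbb R^n$, put
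\[
T_\theta(v)=\prod_{j=1}^m\Big(1+\sin^2\frac{\theta(v_{2j-1}-v_{2j})}2\Big),\qquad
\rho(v)=\int\frac{d\gamma(\theta)}{T_\theta(v)} .
\]

\begin{lmm}
\label{lmm:self}
Let $V=(V_1,\dots,V_n)$ have i.i.d.\ real entries with any law. For every interval $J$ of length one and every $\epsilon>0$,
\[
\Pr\Big[\sum_jV_j\in J\text{ and }\rho(V)\le\epsilon\Big]\le2\epsilon .
\]
\end{lmm}
\begin{proof}
Let $\chi$ be the indicator of $\sum_jV_j\in J$. It suffices to show $\E[\chi/\rho(V)]\le2$. Put $\psi=\psi_{V_1}$, $w=e^{-m\psi/2}$, and $r=\int w\,d\gamma$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
r^2\le\rho(V)\int w(\theta)^2\,T_\theta(V)\,d\gamma(\theta).
\end{equation}
Fix $\theta$. Each factor of $T_\theta(V)$ is at least 1 and has mean $1+\psi(\theta)/2\le3/2$. In particular, $\E[T_\theta(V)]\le1/w(\theta)$.

Reweight the law of $V$ by the density $T_\theta(V)/\E[T_\theta(V)]$. The $m$ pairs, and the unpaired entry if $n$ is odd, remain independent. The new law of each pair is at least $2/3$ times the old one. So the sum of a pair now has a characteristic function whose modulus at $\xi$ is at most
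\[
\tfrac23|\widehat{V_1}(\xi)|^2+\tfrac13=1-\tfrac23\psi(\xi)\le e^{-\psi(\xi)/2}.
\]
By \eqref{eq:esseen}, the reweighted probability of $\chi=1$ is at most $2r$. Therefore $\E[\chi T_\theta(V)]\le2r/w(\theta)$. With \eqref{eq:cs}, this gives $\E[\chi/\rho(V)]\le r^{-2}\int2rw\,d\gamma=2$.
\end{proof}

The resulting lower bound holds with high probability, as well as on average.

\begin{thr}
\label{thr:lower}
Let $p$ be an i.i.d.\ model, and let $k$ be a real function on a countable set of classifiers with $\sum_f2^{-k(f)}\le1$. For $t\ge0$, the probability that some consistent $f$ has $k(f)\le\iota+L-2t$ is at most $12\cdot2^{-t}$. Consequently, $R\gea L$.
\end{thr}
\begin{proof}
Write $\rho$ for the value of $\rho(\cdot)$ at the vector $(z(x_j,y_j))_{j\le n}$. We have $1/(1+u)\le1-u/2$ on $[0,1]$, and $m\ge(n-1)/2$. Hence
\[
\E_P[\rho]\le\int(1-\psi_Z/4)^m\,d\gamma\le e^{1/8}2^{-L}\le2^{1-L}.
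\]
By Markov's inequality and $p\le2P$, the event $\rho>2^{t-L}$ has probability at most $4\cdot2^{-t}$.

Fix $f$ and let $s=k(f)-L+2t$. Let $V_j=z(X_j,f(X_j))$, where $X_1,\dots,X_n$ are independent with law $\mu$. Every sample satisfies $p(x,y)\le2\cdot2^{-\iota}\prod_j\mu(x_j)$, and for each $x$ the classifier $f$ fits only one $y$. So the probability that $f$ is consistent, $\iota\ge s$, and $\rho\le2^{t-L}$ is at most
\[
2\,\E\Big(2^{-\sum_jV_j}\,\big[\textstyle\sum_jV_j\ge s\big]\,\big[\rho(V)\le2^{t-L}\big]\Big).
\]
Split $[s,\infty)$ into unit intervals, as in \cite[Lemma 47]{PPV10}, and apply Lemma \ref{lmm:self} to each. This bounds the last expression by
\[
2\sum_{l\ge0}2^{-s-l}\cdot2\cdot2^{t-L}=8\cdot2^{-k(f)-t}.
\]
Summing over $f$ proves the first claim.

For a selector $F$, take $k(f)=-\log\Pr[F=f]$. Integrating the tail bound gives $\E[\iota+L-k(F)]\le O(1)$, that is, $\Ent(F)\gea H+L$.
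\end{proof}

We now compare $L$ with $\Lambda$. Together with Lemma \ref{lmm:greedy}, the next theorem gives parts 3 and 4 of the theorem in the introduction. We will use the bounds
\begin{equation}
\label{eq:var}
\Pr[Z\ge s]\le2^{1-s},\qquad \Var\iota\le\E[(\iota-n\E[Z])^2]\le2n\E[Z^2].
\end{equation}
The first holds because each point has two labels, and the second because $p\le2P$.

\begin{thr}
\label{thr:char}
Every i.i.d.\ model has $\Lambda/16-O(1)\le R\le O(\Lambda+1)$. If $Z$ is not constant, then $R=\frac12\log n+O(1)$, with a constant depending only on the law of $Z$. If $Z$ is constant, then $R=O(1)$. The latter case occurs exactly when the labels on the support of $\mu$ are all deterministic or all fair.
\end{thr}
\begin{proof}
By \eqref{eq:esseen}, $2^{-\Lambda}\le2\int(1-\psi_Z)^{n/2}\,d\gamma\le2^{1-L}$, so $L\le\Lambda+1$. In the other direction, Jensen's inequality and the bound $e^{-2u}\le1-u$ on $[0,1/2]$ give
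\[
2^{-16L}\le\int e^{-2n\psi_Z}\,d\gamma\le\int(1-\psi_Z)^n\,d\gamma+e^{-n}.
\]
The last integral is $\E[e^{-D^2/2}]$, where $D$ is the difference of two independent copies of $Z_1+\dots+Z_n$. Each unit interval contains $D$ with probability at most $2^{-\Lambda}$, so the integral is at most $2^{1-\Lambda}\sum_{l\ge0}e^{-l^2/2}\le4\cdot2^{-\Lambda}$. Since $\E[Z]\le1$, the sum $Z_1+\dots+Z_n$ lies in $[0,2n]$ with probability at least $1/2$. Thus $2^{-\Lambda}\ge1/(4n)\ge e^{-n}/2$. Altogether $2^{-16L}\le6\cdot2^{-\Lambda}$. The first claim follows from Theorems \ref{thr:upper} and \ref{thr:lower}.

Theorem \ref{thr:general} and \eqref{eq:var} give $R\lea\frac12\log n$. If $Z$ is not constant, it has two atoms, at some distance $\alpha>0$ and each of mass at least some $\epsilon>0$. Since $1-\cos2\pi u\ge8\|u\|^2$, we get $\psi_Z(\theta)\ge16\epsilon^2\|\alpha\theta/2\pi\|^2$. Under $\gamma$, the fractional part of $\alpha\theta/2\pi$ has a bounded density. So $2^{-L}=O(n^{-1/2})$, with a constant depending on $\alpha$ and $\epsilon$, and Theorem \ref{thr:lower} applies.

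If $Z$ is the constant $s$, then $\Lambda=0$. Every possible label then has probability $2^{-s}$, which forces $s=0$ or $s=1$. The converse is clear.
\end{proof}

The last theorem finds the worst case. Together with Lemma \ref{lmm:greedy} and Theorem \ref{thr:general}, it gives parts 1 and 2 of the theorem in the introduction. The extremal model has labels of surprisal $1,2,4,8,\dots$, so that $\iota$ fluctuates at every scale.

\begin{thr}
\label{thr:worst}
Let $b\ge1$ and $c$ be integers.
\begin{enumerate}
\item If $n\ge4b$, every i.i.d.\ model of size $n$ with $H\le b+1$ has $R\lea\Phi(n,b)$.
\item If $n\ge4b$, some computable i.i.d.\ model of size $n$ has $|H-b|\le1$ and $R\eqa\Phi(n,b)$. If also $\K(n,b)\le c\le\sqrt n$, it can be chosen with $\K(p)\eqa c$ and $\E[\Gamma]\eqa b+c+\Phi(n,b)$.
\item If $c\ge\K(b)$, some computable i.i.d.\ model has $|H-b|\le1$, $\K(p)\eqa c$, and $\E[\Gamma]\eqa b+c+\log b$.
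\end{enumerate}
\end{thr}
\begin{proof}
\emph{The upper bound.} Theorem \ref{thr:general} gives $R\lea\log b$. By the same theorem, it remains to show $\Var\iota=O(b\log(n/b))$.

Let $V=\sum_jh_2(p(1|x_j))$ and $\bar H=n\E[Z]$. Then $\E[V]=H$ and $\E_P[V]=\bar H$. Under $P$ the terms of $V$ are independent and lie in $[0,1]$, so the variance of $V$ is at most $\bar H$. Hence $(\bar H-H)^2\le\E[(V-\bar H)^2]\le2\bar H$. This gives $\bar H\le2H+2\le6b$. With $u=2\log(n/b)$, the tail bound in \eqref{eq:var} yields
\[
n\E[Z^2]\le u\bar H+O(nu^22^{-u})=O(b\log(n/b)).
\]
The variance bound in \eqref{eq:var} completes part 1.\medskip

\emph{The model.} Let $\sigma$ be a nonempty string of length $\ell$, to be chosen later. The points $1,\dots,\ell$ have the deterministic labels $\sigma_1,\dots,\sigma_\ell$. Let $d\ge0$ be the largest integer with $2^d\le\min\{b,\log(n/2b)\}$. For $0\le i\le d$, put
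\[
\eta_i=2^{-2^i},\qquad\kappa_i=h_2(\eta_i)/\eta_i,\qquad\lambda_i=(d-i+1)\lambda,
\]
where $\lambda$ is determined by $\sum_i\lambda_i\kappa_i=b$. We have $2^i\le\kappa_i\le2^i+\log e\le3\cdot2^i$ and $\sum_i(d-i+1)2^i\le4\cdot2^d$. Therefore
\begin{equation}
\label{eq:lambda}
\lambda\ge b2^{-d}/12\ge1/12 .
\end{equation}
For each $i$, take a block of $n^3$ new points, each labeled 1 with probability $\eta_i$. Spread the mass $\lambda_i/(n\eta_i)$ uniformly over this block. As $\sum_i\lambda_i\le b$, the blocks have total mass at most $2^{2^d}b/n\le1/2$. Spread the remaining mass uniformly over $1,\dots,\ell$. This defines $\mu$.

Under $P$, a noisy point repeats with probability at most $\binom n2n^{-3}\le1/(2n)$. So we obtain an i.i.d.\ model $p$, computable from $(n,b,\sigma)$, at total variation distance at most $1/(2n)$ from $P$. Since $\E_P[V]=\sum_i\lambda_i\kappa_i=b$ and $0\le V\le n$, we get $|H-b|\le1$.\medskip

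\emph{Its redundancy.} We have $\Pr[Z=0]\ge1/2$ and $\Pr[Z=2^i]\ge\lambda_i/n$. With $u=\theta/2\pi$, this gives
\[
\frac n8\psi_Z(\theta)\ge\frac18\sum_{i=0}^d\lambda_i(1-\cos2^i\theta)\ge\sum_{i=0}^d\lambda_i\|2^iu\|^2 .
\]
One of $\|u\|$ and $\|u+\frac12\|$ is at least $1/4$. So for every function $g\ge0$ of period 1, averaging over $u$ and $u+\frac12$ shows that
\[
\int_0^1e^{-\lambda_i\|u\|^2}g(2u)\,du\le\frac{1+e^{-\lambda_i/16}}2\int_0^1g(u)\,du .
\]
Applying this for $i=0,\dots,d-1$ in turn, we get
\[
\int_0^1\exp\Big(-\sum_{i=0}^d\lambda_i\|2^iu\|^2\Big)du\le2^{-d}\sqrt{\pi/\lambda}\,\prod_{i<d}\big(1+e^{-\lambda_i/16}\big).
\]
By \eqref{eq:lambda}, the product is at most the constant $\prod_{l\ge2}(1+e^{-l/192})$. The fractional part of $\theta/2\pi$ has a bounded density under $\gamma$. Hence
\[
L\gea d+\tfrac12\log\lambda\gea\tfrac12\log b+\tfrac d2\gea\Phi(n,b).
\]
The last step uses the maximality of $d$ and $\log(n/2b)\ge\frac12\log(n/b)$. By Theorem \ref{thr:lower} and part 1, $R\eqa\Phi(n,b)$ for every choice of $\sigma$.\medskip

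\emph{The term $\K(p)$.} Assume $\K(n,b)\lea c$ and $c\le\sqrt n$. As $v$ runs through $0,1,2,\dots$, the value $\K(n,b,v)$ starts below $c+O(1)$, changes by $O(1)$ at each step, and is unbounded. Choose $v$ with $\K(n,b,v)\eqa c$, and let $\sigma$ be a shortest program for $(n,b,v)$. Then $\ell\eqa c$ and $\K(p)\lea\ell$.

Write $\sigma\sqsubset f$ if $f$ begins with $\sigma$. Run $U$ on random bits, and feed its output to a second copy of $U$ as a program. The second copy halts with output $(n,b,v)$ with probability at least $\sum_{f\sqsupset\sigma}2^{-\K(f)}$. By the coding theorem, this sum is $O(2^{-\ell})$. So the function $k(f)=\K(f)-\ell\,[\sigma\sqsubset f]$ satisfies $\sum_f2^{-k(f)}=O(1)$. Let $F$ select a simplest consistent classifier. Then
\[
\E[\Gamma]-\ell\Pr[\sigma\sqsubset F]=\E[k(F)]\gea\Ent(F)\ge H+R .
\]
If all of the points $1,\dots,\ell$ occur in the sample, then $\sigma\sqsubset F$. Each of them has mass at least $1/(2\ell)$, so
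\[
\ell\Pr[\sigma\not\sqsubset F]\le2\ell^2e^{-n/(2\ell)}=O(1),
\]
because $\ell\lea\sqrt n$. Together with Lemma \ref{lmm:greedy},
\[
H+R+\ell\lea\E[\Gamma]\lea H+R+\K(p)\lea H+R+\ell .
\]
Thus $\K(p)\eqa c$ and $\E[\Gamma]\eqa b+c+\Phi(n,b)$, which proves part 2.

For part 3, take $n=4bc^22^b$. Then $c\le\sqrt n$ and $\Phi(n,b)=\log b$. A shortest program for $b$, followed by $c-\K(b)$ in unary, determines both $b$ and $c$. So $\K(n,b)\lea c$, and the argument above applies.
\end{proof}

\section{Discussion}
The min-entropy $\Lambda$ in Theorem \ref{thr:char} cannot be replaced by the Shannon entropy $\Ent(\ceil\iota)$. For $s=1,\dots,d$ and $n\ge2^{d+2}$, take a block of $n^3$ points with total mass $2^s/(dn)$, each labeled 1 with probability $2^{-s}$. Put the remaining mass on a point that is always labeled 0. The total surprisal of the labels 0 has mean $O(1)$. With constant probability no label is 1 and this total is bounded, so $\Lambda=O(1)$ and $R=O(1)$. With constant probability exactly one label is 1, and its surprisal is spread evenly over $1,\dots,d$. So $\Ent(\ceil\iota)=\Omega(\log d)$.

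Some assumption on the points is needed for the lower bound. If $\mathcal X$ is always the list $(1,\dots,n)$, the selector $y0^\infty$ shows that $R=0$ for any noise. We have not determined $R$ for samples that fill a constant fraction of their domain, since these fall outside our definition of an i.i.d.\ model. The constants in Theorem \ref{thr:char} have not been optimized, and we do not know whether $R\lea\Lambda$ holds for all i.i.d.\ models.

\end{document}
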